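# Overfitting Removes the Short-Memory Bias of Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) trained by gradient descent are widely held to be biased toward short memory. For linear RNNs, kernel regime analysis makes this precise: from a stable initialization, a dependence at lag $T$ takes a number of steps exponential in $T$ to learn. We show that this barrier can disappear when the width and the training set are both finite. Suppose that the labels are noisy and that, for a scalar output, there are at least $6T$ input channels. Then full-batch gradient descent on a linear RNN with $2T+1$ hidden units reaches the least-squares filter of length $T$ in polynomially many steps. This holds for every target, every polynomially conditioned set of inputs, and every contractive initialization. The algorithm uses weak weight decay, a stability penalty, and perturbations that may be exponentially small. On a pure delay, the same algorithm needs exponentially many steps with infinite data or infinite width. In between, its training time grows as a power of the width times the sample size. The cause is overfitting: to fit the label noise, the network has to build a memory of every lag.

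## 1 Introduction

Recurrent networks can represent dependencies across long time intervals, but gradient descent often fails to find them. The classical explanation is that gradients vanish as they are propagated back in time [BSF94].

Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher [ESP+21] turned this explanation into a theorem for linear RNNs. As the width tends to infinity, training is equivalent to training a convolution whose coefficient at lag $j$ has a learning rate of order $\nu_W^j$, up to a factor linear in $j$. Here $\nu_W<1$ is the initial variance of the recurrent weights. They conclude that the number of gradient steps must grow exponentially with the delay to be learned.

This paper asks whether that conclusion holds for a finite network on a finite training set. The pure delay appears to be the worst case. The label is independent of all recent inputs, so a network with short memory gains nothing from remembering a little longer.

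That reasoning applies to the population loss. On a finite sample, the label noise has a small accidental correlation with the input at every lag, and remembering a little longer does reduce the training loss. We prove that, with enough input channels, such a reduction remains available until the network remembers the whole sequence. By then it has also found the true dependence.

**Main Contributions:**

- We prove that a linear RNN of width $2n_yT+1$, with $n_y$ outputs and enough input channels, is trained to global optimality in polynomially many steps (Theorem 4.1). Nothing is assumed about the order, poles or decay of the target. The initial recurrent matrix may be zero.
- We show that every approximate second-order stationary point in the sublevel set visited by training has a polynomially conditioned memory of all $T$ lags (Theorem 3.3). The proof finds a matrix of low displacement rank at such points.
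- We prove that learning a delay $d$ at width $n$ from $N$ sequences takes at least $\min\{(nN)^{1/3},e^{cd}\}$ steps, up to polynomial factors in $T$ and the input dimension (Theorem 4.3). This is an exponential separation between finite training and each of its two usual idealizations.

**Prior Work.** Hardt, Ma and Recht [HMR18] proved that projected stochastic gradient descent learns linear systems in companion form, under a condition on the denominator that additional states can relax. Wang et al. [WWY+22] learn stable systems in the kernel regime. They match the initial variance to the decay rate of the target, so the network starts with the memory it needs. Umenberger et al. [USP+22] obtain global convergence for filtering with a regularizer that involves the true hidden state. Bordelon et al. [BCPZ25] describe how outlier eigenvalues emerge when a linear RNN learns an integrator.

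Using an idle unit to find a descent direction is standard in low-rank optimization [BM05, HV17]. For dynamic controllers, [ZSFL22] and [ZT26] turn suboptimal stationary points into strict saddles by adding decoupled modes. We need, in addition, negative curvature of inverse polynomial size for every target, and we obtain it from the label noise.

This is a form of smoothed analysis [ST04], and our covering argument is related to the one used for semidefinite programs in [BBJN18]. Displacement rank is due to [KKM79]. The argument for escaping saddle points is that of [JGN+17], reproved here for very small perturbations. Constraining the recurrent matrix to be a contraction follows [MH19]. Reusing a batch is known to speed up learning in two-layer networks, through a different mechanism [DTA+24].

## 2 Linear RNN and Training Models

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

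**Linear RNNs.** We use the model and scaling of [ESP+21]. For a sequence length $T\ge2$, let

$$
h_t=\frac1{\sqrt n}Wh_{t-1}+Fx_t,\qquad \hat y_t=\frac1{\sqrt n}Ch_t,\qquad t=0,\dots,T-1, \tag{1}
$$

with $h_{-1}=0$, $h_t\in\mathbb R^n$, $x_t\in\mathbb R^{n_x}$ and $\hat y_t\in\mathbb R^{n_y}$. All of $\theta=(W,F,C)$ is trained. Put

$$
A=\frac W{\sqrt n},\qquad Y=\frac1{\sqrt n}\begin{bmatrix}C\\W\end{bmatrix},\qquad m=n_yT.
$$

The *observability matrix* $\mathcal O\in\mathbb R^{m\times n}$ has block rows $n^{-1/2}CA^j$, $0\le j<T$. The network computes $\hat y_t=\sum_{j\le t}L_jx_{t-j}$, where the $L_j$ are the block rows of

$$
L=\mathcal OF\in\mathbb R^{m\times n_x}.
$$

**Training Data.** There are $N$ sequences with inputs $x_{i,t}$ and labels $y_{i,t}=\bar y_{i,t}+\sigma\xi_{i,t}$. The inputs and the clean labels $\bar y$ are arbitrary and fixed. The noise $\xi$ has independent standard Gaussian entries. The training loss is

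$$
\mathcal E(L)=\frac1{2N}\sum_{i,t}\Big|y_{i,t}-\sum_{j\le t}L_jx_{i,t-j}\Big|^2
=\frac12\langle L,QL\rangle-\langle b,L\rangle+\text{const}. \tag{2}
$$

The operator $Q$ on $\mathbb R^{m\times n_x}$ depends only on the inputs, and we assume that it is invertible. The matrix $b$ is Gaussian with covariance $(\sigma^2/N)Q$. The minimizer $\widehat L=Q^{-1}b$ is the filter learned by an ordinary, unscaled convolution.

**Initialization.** We allow any $\theta^0$ with $\|Y^0\|\le1$. In [ESP+21], the entries of $W,F,C$ are Gaussian with variances $\nu_W,\nu_F,\nu_C$. If $4\nu_W+\nu_C<1$ and $n>2m$, this initialization qualifies with probability tending to one as $T\to\infty$. These are the small variances for which the kernel bias is strongest. Other initializations can be rescaled once before training.

**Gradient Descent.** With $\psi(s)=\max(s-1,0)^4$, define

$$
J(\theta)=\mathcal E(\mathcal OF)+\frac\lambda2|\theta|^2+\beta\operatorname{tr}\psi(YY^\top). \tag{3}
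$$

The last term vanishes when $\|Y\|\le1$ and prevents exploding gradients. The iteration is

$$
\theta^{\ell+1}=\theta^\ell-\eta\nabla J(\theta^\ell)+\zeta^\ell, \tag{4}
$$

where the $\zeta^\ell$ are independent and uniform in the ball of radius $\omega$. We write $L^\ell$ for the filter at step $\ell$.

**Standing Assumptions.** Except in Theorem 4.3, we assume

$$
n\ge2n_yT+1,\qquad n_x\ge2n_y(n_y+2)T. \tag{5}
$$

The size of the problem is measured by any number $P$ that exceeds a sufficiently large absolute constant and satisfies

$$
P\ge\max\{n,\ N,\ n_x,\ \sigma,\ \sigma^{-1},\ \|Q\|,\ \|Q^{-1}\|,\ |\bar y|,\ |F^0|\}. \tag{6}
$$

The remaining parameters are

$$
0<\lambda\le P^{-180},\quad \beta=\lambda^{-5},\quad \eta=\lambda^7,\quad
e^{-1/\lambda}\le\omega\le\lambda^{45},\quad \ell_*=\lceil\lambda^{-81}\rceil. \tag{7}
$$

We have not optimized the exponents. For $\lambda=P^{-180}$, the number of steps $\ell_*$ is polynomial in $P$.

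## 3 Resting Points of Linear RNNs

### 3.1 Background

Call $\theta$ a *resting point* if

$$
J(\theta)\le P^6+2,\qquad |\nabla J(\theta)|\le\lambda^{11},\qquad \nabla^2J(\theta)\succeq-\lambda^{11}I.
$$

Appendix C shows that (4) reaches such a point with high probability. The main task is to show that all resting points are nearly optimal.

Let $Z\in\mathbb R^{m\times m}$ shift block rows down by one, so that $Z^T=0$, where $T$ is the sequence length. Let $E\in\mathbb R^{m\times n_y}$ be the first block column of the identity. The recurrence (1) gives

$$
\mathcal O=\mathcal O_+Y,\qquad \mathcal O_+:=[\,E,\ Z\mathcal O\,]. \tag{8}
$$

The idea of the proof is easiest to see with $Q=I$ and no regularization. Once $F$ is optimal, the residual is the projection of $\widehat L$ onto the orthogonal complement of the range of $\mathcal O$. An idle hidden unit can add any column of $\mathcal O_+$ to that range. If $\widehat L$ has full row rank, every enlargement of the range lowers the loss. Training can therefore stop only when the range contains the columns of $E$ and is invariant under $Z$. The only such subspace is $\mathbb R^m$.

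A pure delay has rank one, so this argument fails for it. Label noise supplies the missing rank.

Three difficulties remain. The matrix $\mathcal O$ has singular values at all scales, the stability penalty blocks some directions, and a general $Q$ couples lags and channels. The next two results address these in turn.

### 3.2 A Displacement Equation

Define

$$
\Gamma=\mathcal O\mathcal O^\top,\qquad R=\lambda(\lambda I+\Gamma)^{-1},\qquad G=QL-b,\qquad H=L-G. \tag{9}
$$

The matrix $R$ is a soft projection onto what the network has forgotten. The matrix $G$ is the gradient of $\mathcal E$. We regard $H$ as an effective target, since $H=\widehat L$ when $Q=I$.

**Proposition 3.1.** *Suppose that $|y|\le P^3$ and that $\theta$ is a resting point. Within distance $3\lambda^9$ of $\theta$ in the coordinates $(Y,F)$, there is a point $\theta'$ at which the following hold, for some matrices $0\preceq X,S\preceq I$ with $\operatorname{rank}S\le n_y$:*

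*(a) $|G+RH|\le\lambda^{3/2}$;*

*(b) $\|R-ZRZ^\top-(X-S)\|\le2\lambda$;*

*(c) $\|X^{1/2}H\|\le2P\sqrt\lambda$.*

*Proof.* See Appendix B.2. ∎

Part (b) says that forgetting can increase from one lag to the next only through $X$. Part (c) confines $X$ to directions in which $H$ is nearly singular.

### 3.3 The Effect of Label Noise

If (a) held exactly, we would have $G=-RH$ and $L=(I-R)H$. Then $H$ would equal

$$
H_R:=M_R^{-1}b,\qquad M_RH:=Q\big((I-R)H\big)+RH. \tag{10}
$$

The operator $M_R$ is invertible whenever $0\preceq R\preceq I$. Since $R$ depends on the noise, we need a statement about $H_R$ that is uniform in $R$.

Put $\gamma=\lambda^{1/6}$. For $1\le k\le m$, let $\mathcal R_k$ be the set of matrices $0\preceq R\preceq I$ such that

$$
\|R-ZRZ^\top-(UU^\top-VV^\top)\|\le\gamma
$$

for some $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{m\times n_y}$ of operator norm at most one.

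**Theorem 3.2.** *With probability at least $1-2/P$ over the label noise, $|y|\le P^3$ and the following holds. For every $1\le k\le m$ and every $R\in\mathcal R_k$, fewer than $k$ of the $m$ singular values of $H_R$ are at most $2\gamma$.*

*Proof.* See Appendix B.3. ∎

Having $k$ small singular values imposes $kn_x$ conditions on the noise. By Proposition 3.1, the network then has only $O(m(k+n_y))$ degrees of freedom with which to meet them. Under (5) this forces $k=0$, which gives the next theorem.

**Theorem 3.3.** *On the event of Theorem 3.2, every resting point satisfies*

$$
J(\theta)\le\mathcal E(\widehat L)+\sqrt\lambda,\qquad \mathcal O\mathcal O^\top\succeq\sqrt\lambda\,I.
$$

*Proof.* See Appendix B.4. ∎

The second bound holds even if $\bar y=0$. Fitting noise alone gives the network a memory of every lag.

## 4 Implicit Bias at Finite Width and Sample Size

We can now state the main result.

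**Theorem 4.1.** *Assume (5)–(7) and $\|Y^0\|\le1$. With probability at least $1-3/P$ over the label noise and the perturbations, the iteration (4) satisfies*

$$
|L^{\ell_*}-\widehat L|\le\lambda^{1/5}.
$$

*In particular, accuracy $\varepsilon$ is reached in a number of steps polynomial in $P$ and $1/\varepsilon$.*

*Proof.* See Appendix B.5. ∎

After polynomially many steps, the RNN thus agrees with the unscaled convolution at every lag. Although it has fitted the noise, this costs little in accuracy.

**Corollary 4.2.** *Assume (5) and $\|Y^0\|\le1$. Let the inputs be independent standard Gaussian vectors. Let $\bar y$ be generated by any filter $L^\star$ of length $T$ with $|L^\star|\le1$, and let $\sigma,\varepsilon,\delta\in(0,1]$. If*

$$
N\ge2000\,mn_x/(\delta\varepsilon^2),
$$

*then with probability at least $1-\delta$ the iteration reaches $|L^{\ell_*}-L^\star|\le\varepsilon$, with $\ell_*$ polynomial in $n$, $N$, $1/\sigma$ and $|F^0|$.*

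*Proof.* See Appendix B.5. ∎

If a task has too few input channels, one can append independent Gaussian channels, drawn once, and extend $L^\star$ by zeros. The corollary then applies, and the added channels can be set to zero at test time. This corrects the bias without any knowledge of the target.

We next show that the finite sample and the finite width are both essential. We write $N=\infty$ for training on the expected loss.

**Theorem 4.3.** *Let $n_y=1$ and $1\le d<T$, and let the inputs be independent standard Gaussian vectors. Let $\bar y_{i,t}$ be the first coordinate of $x_{i,t-d}$ for $t\ge d$, and zero otherwise. Assume $\sigma\le1$ and $1000\,n_xT\le N\le\infty$.*

*For $0<r<1$, run (4) at any width, from $F^0=0$ and $\|Y^0\|\le r^2$, with any*

$$
0\le\lambda\le1,\qquad \beta\ge0,\qquad \eta\le\frac1{3T},\qquad 0\le\omega\le\eta\,(r^d+N^{-1/2}).
$$

*There is a constant $c_r>0$, depending only on $r$, such that the following holds whenever*

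$$
t_*:=\frac{c_r}{T^2}\min\Big\{\Big(\frac{nN}{n_x}\Big)^{1/3},\ r^{-2d/3}\Big\}\ge1.
$$

*With probability at least $0.9$, we have $|L_d^\ell|\le1/2$ for all $\ell\le t_*/\eta$.*

*Proof.* See Appendix B.6. ∎

The theorem covers plain gradient descent. It also covers the algorithm of Theorem 4.1 with $\omega=e^{-1/\lambda}$. The regularizers and perturbations therefore do not remove the bias on their own.

To compare the two theorems, fix $r$ and $\sigma>0$, and take $d=T-1$ and $n_x=6T$. From the same initialization, the number of steps needed to learn the delay is as follows.

| Width $n$ | Sample size $N$ | Steps |
|---|---|---|
| $2T+1$ | a large multiple of $T^2$ | polynomial in $T$ |
| any | $\infty$ | at least $e^{\Omega(T)}$ |
| $n\to\infty$ | a large multiple of $T^2$ | at least $e^{\Omega(T)}$ |

More generally, let $n$ and $N$ be at least as large as in the first row, with $T^{14}\le nN\le r^{-2d}$. Then the number of steps lies between $\Omega((nN)^{1/6})$ and $(nN)^{O(1)}$. Sufficiently large increases in either data or width make long memory slower to learn. This is consistent with [ESP+21], where $n\to\infty$ is taken first.

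## 5 Conclusion

We have shown that the exponential cost of long memory in linear RNNs depends on the regime in which training is studied. For a pure delay, it is present with infinite width and with infinite data. With polynomial width, a polynomial number of noisy sequences and enough input channels, it is absent for every target.

The result has limitations. The polynomial has very large degree. The proof uses the regularizers in (3) and the perturbations in (4), and we do not prove convergence without them. We also do not know whether the condition on $n_x$ is necessary. The cases of a single input channel and of nonlinear RNNs remain open.

## Appendix A: Background on Matrices and Gaussian Vectors

We use the following standard facts.

**(F1) Inverses.** Inversion reverses the order of positive definite matrices. For $B\succ0$ and $\Delta\succeq0$,

$$
0\preceq B^{-1}-(B+\Delta)^{-1}\preceq B^{-1}\Delta B^{-1}.
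$$

If $R=B^{-1}$ is partitioned into blocks, then $(B_{11})^{-1}=R_{11}-R_{12}R_{22}^{-1}R_{21}$.

**(F2) Displacement.** Since $Z$ is nilpotent of order $T$, telescoping gives

$$
R=\sum_{j=0}^{T-1}Z^j(R-ZRZ^\top)(Z^\top)^j
$$

for every $m\times m$ matrix $R$.

**(F3) Nets.** For $\gamma\le1$, any subset of the unit ball of a $D$-dimensional normed space contains a $\gamma$-net of itself with at most $(3/\gamma)^D$ points.

**(F4) Small balls.** If a Gaussian vector $g\in\mathbb R^D$ has arbitrary mean and covariance at least $s^2I$, then $\mathbb P(|g|\le t)\le(t/s)^D$. This follows by bounding its density on a cube.

**(F5) Singular values** [DS01]. For $N\ge D$, the singular values of a standard Gaussian $N\times D$ matrix are within $\sqrt D+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

For standard Gaussian inputs and $N\ge100\,n_xT$, this implies

$$
\tfrac12I\preceq Q\preceq2TI\quad\text{with probability at least }1-2e^{-N/200}. \tag{11}
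$$

Indeed, take $t=\sqrt N/10$. The sample covariance $\widehat\Sigma$ of the stacked sequences then has its spectrum in $[1/2,2]$. If $\mathcal T_L$ is the block Toeplitz matrix of the filter, then $\langle L,QL\rangle=\operatorname{tr}(\mathcal T_L\widehat\Sigma\mathcal T_L^\top)$ and $|\mathcal T_L|^2=\sum_j(T-j)|L_j|^2$.

**(F6) The penalty.** Near any symmetric $D\times D$ matrix with spectrum in $[0,2]$, the function $B\mapsto\operatorname{tr}\psi(B)$ is $C^3$. Its gradient is $\psi'(B)$, and its first three derivatives are $O(D)$.

To see this, multiply $\psi$ by a smooth cutoff equal to one on $[-1,3]$. The fourth derivative of the product has bounded variation, so the Fourier transform of the product is $O((1+|s|)^{-5})$. By Duhamel's formula, the $k$-th derivative of $B\mapsto\operatorname{tr}e^{isB}$ is at most $D|s|^k$. We may therefore differentiate the Fourier inversion formula three times.

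## Appendix B: Proofs

In the coordinates $(Y,F)$, the objective is

$$
J=\mathcal E(\mathcal OF)+\frac\lambda2\big(n|Y|^2+|F|^2\big)+\beta\operatorname{tr}\psi(YY^\top).
$$

We repeatedly use that $P$ is large, that $T\le m\le P/2$, and that $\gamma\le P^{-30}$.

### B.1 A Priori Bounds

Let $\mathcal S=\{J\le2P^6\}$, and let $\mathcal D$ be the convex set $\{\|Y\|^2\le1+1/T,\ |F|\le1/\lambda\}$.

**Lemma B.1.** *Suppose that $|y|\le P^3$. Then $|b|\le P^4$, and:*

*(a) On $\mathcal S$, we have $\|Y\|^2\le1+\lambda$, $\ \|\mathcal O\|^2,\|\mathcal O_+\|^2\le2P$, and $|L|,|G|,|H|\le P^4$.*

*(b) The set $\mathcal D$ contains all points within distance $1/(4P)$ of $\mathcal S$. On $\mathcal D$, the first three derivatives of $J$ have norm at most $\lambda^{-6}$. Both statements hold in the coordinates $(Y,F)$ and in the coordinates $\theta$.*

*(c) $J(\theta^0)\le P^6+1$.*

*Proof.* Write $\mathcal E(L)=\frac12|\mathcal AL-y/\sqrt N|^2$, where $\mathcal A^*\mathcal A=Q$ and $b=\mathcal A^*y/\sqrt N$. Then $|b|\le P^{7/2}$.

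(a) The penalty gives $\psi(\|Y\|^2)\le2P^6\lambda^5\le\lambda^4$, so $\|Y\|^2\le1+\lambda$. Hence $\|\mathcal O\|^2\le T(1+\lambda)^T\le2P$ and $\|\mathcal O_+\|\le\max(1,\|\mathcal O\|)$. The residual $\mathcal AL-y/\sqrt N$ has norm at most $2P^3$. Therefore $|G|\le2P^{7/2}$ and $|L|\le3P^{7/2}$.

(b) On $\mathcal S$, weight decay gives $|F|\le2P^3\lambda^{-1/2}\le1/(2\lambda)$. Together with (a), this gives the inclusion.

Each $L_j$ is a product of $F$ and $j+1$ blocks of $Y$, and $\|Y\|^T\le2$ on $\mathcal D$. By the product rule, $L$ and its first three derivatives are at most $2\sqrt T(T+1)^3/\lambda\le P^4/\lambda$. The first three derivatives of the loss are therefore at most $P^{10}\lambda^{-2}$. Those of the weight decay are at most $2$, and those of the penalty are $O(P\lambda^{-5})$ by (F6). Passing to $\theta$ increases distances and decreases derivatives.

(c) If $\|Y\|\le1$, then $C^\top C/n\preceq I-A^\top A$, and telescoping gives

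$$
\|\mathcal O\|\le1. \tag{12}
$$

Thus $|L^0|\le P$ and $\mathcal E(L^0)\le\frac12(P^{3/2}+P^3)^2\le P^6$. The penalty is zero and $|\theta^0|^2\le2P^2$. ∎

### B.2 Proof of Proposition 3.1

We work in the coordinates $(Y,F)$. There a resting point satisfies $|\nabla J|\le\lambda^{10}$ and $\nabla^2J\succeq-\lambda^{10}I$.

**Finding an Idle Unit.** Differentiating (8) gives $d\mathcal O=\mathcal O_+\,dY+Z\,d\mathcal O\,A$. Hence $d\mathcal O=\sum_{j<T}Z^j\mathcal O_+\,dY\,A^j$. With the $m\times n$ matrix

$$
B=\sum_{j<T}(Z^\top)^jGF^\top(A^\top)^j,
$$

we obtain

$$
\begin{aligned}
\nabla_FJ&=\mathcal O^\top G+\lambda F,\\
\nabla_YJ&=\mathcal O_+^\top B+\big(n\lambda I+2\beta\psi'(YY^\top)\big)Y\\
&=\mathcal O_+^\top B+Y\big(n\lambda I+2\beta\psi'(Y^\top Y)\big).
\end{aligned} \tag{13}
$$

Since $n>2m$, there is a unit vector $u$ with $\mathcal Ou=0$ and $Bu=0$. Put $\bar u=(0,u)\in\mathbb R^{n_y+n}$, so that $\mathcal O_+\bar u=0$.

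Multiply the first line of (13) on the left by $u^\top$, the second on the right by $u$, and the third on the left by $\bar u^\top$. The matrices in parentheses are at least $\lambda I$, so

$$
|u^\top F|,\quad |Yu|,\quad |\bar u^\top Y|\ \le\ \lambda^9.
$$

Define $\theta'$ by

$$
F'=(I-uu^\top)F,\qquad Y'=(I-\bar u\bar u^\top)Y(I-uu^\top).
$$

This point is within $3\lambda^9$ of $\theta$. By Lemma B.1(b),

$$
|J(\theta')-J(\theta)|\le3\lambda^3,\qquad |\nabla J(\theta')|\le4\lambda^3,\qquad \nabla^2J(\theta')\succeq-4\lambda^3I. \tag{14}
$$

In particular, $\theta'\in\mathcal S$. From now on all quantities are evaluated at $\theta'$, and we drop the primes. We have $Yu=0$, $u^\top A=0$ and $u^\top F=0$.

**Part (a).** The first line of (13) gives $L=\lambda^{-1}(\mathcal O\nabla_FJ-\Gamma G)$. Hence $H=\lambda^{-1}\mathcal O\nabla_FJ-R^{-1}G$, and

$$
|G+RH|=\lambda^{-1}|R\,\mathcal O\nabla_FJ|\le4\sqrt{2P}\,\lambda^2\le\lambda^{3/2}.
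$$

**Connecting the Idle Unit.** Let $v$ be a unit vector in the span of the eigenvectors of $YY^\top$ with eigenvalue at most one. Let $w\in\mathbb R^{n_x}$ be any unit vector. Consider the line

$$
Y_s=Y+svu^\top,\qquad F_s=F+suw^\top.
$$

The subspace $u^\perp$ contains the columns of $F$ and $A$, and $Y_s$ agrees with $Y$ on it. Therefore $\mathcal O_sF=\mathcal OF$. By (8), $\mathcal O_su=s\,\mathcal O_{+,s}v$. It follows that

$$
\mathcal O_sF_s=L+s^2\mathcal O_+vw^\top+O(s^3).
$$

Also $Y_sY_s^\top=YY^\top+s^2vv^\top$ and $\psi'(YY^\top)v=0$. The penalty thus has zero second derivative at $s=0$, and (14) gives

$$
2v^\top\mathcal O_+^\top Gw+(n+1)\lambda\ge-8\lambda^3.
$$

Replacing $w$ by $-w$ shows that $|v^\top\mathcal O_+^\top Gw|\le P\lambda$. Define

$$
\Delta=\mathcal O_+(I-YY^\top)_+\mathcal O_+^\top,
$$

where $(I-YY^\top)_+$ is the positive part of $I-YY^\top$. This positive part is dominated by the projection onto the span of the admissible $v$. Consequently

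$$
\|\Delta^{1/2}G\|\le P\lambda. \tag{15}
$$

**Part (c).** Write $f(K)=\lambda(\lambda I+K)^{-1}$, so that $R=f(\Gamma)$. Set

$$
X=f(\Gamma)-f(\Gamma+\Delta).
$$

By (F1), $0\preceq X\preceq I$ and $X\preceq\lambda^{-1}R\Delta R$. Using (15), part (a) and $\|\Delta\|\le2P$, we get

$$
\|X^{1/2}H\|\le\lambda^{-1/2}\|\Delta^{1/2}RH\|
\le\lambda^{-1/2}\big(P\lambda+\sqrt{2P}\,\lambda^{3/2}\big)\le2P\sqrt\lambda.
$$

**Part (b).** By (8),

$$
\Gamma+\Delta=\mathcal O_+\big(YY^\top+(I-YY^\top)_+\big)\mathcal O_+^\top.
$$

The middle factor lies between $I$ and $(1+\lambda)I$. With $\Gamma_+=\mathcal O_+\mathcal O_+^\top$, we obtain

$$
(1+\lambda)^{-1}f(\Gamma_+)\preceq f(\Gamma+\Delta)\preceq f(\Gamma_+).
$$

Hence $\|R-X-f(\Gamma_+)\|\le\lambda$.

Partition $\Gamma$ and $R$ so that index 1 covers the first $T-1$ block rows and index 2 covers the last. Then $\Gamma_+=\operatorname{diag}(I_{n_y},\Gamma_{11})$ and $ZRZ^\top=\operatorname{diag}(0,R_{11})$. By the block formula in (F1),

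$$
f(\Gamma_+)=\frac\lambda{1+\lambda}EE^\top+ZRZ^\top-S,\qquad
S:=\operatorname{diag}\big(0,\ R_{12}R_{22}^{-1}R_{21}\big).
$$

Here $0\preceq S\preceq I$ and $\operatorname{rank}S\le n_y$. This proves (b). ∎

### B.3 Proof of Theorem 3.2

We have $\mathbb E|\xi|^2=Nm\le P^2$. By Markov's inequality, $|y|\le P+P^{5/2}\le P^3$ with probability at least $1-1/P$. On this event $|b|\le P^4$.

**The Operator $M_R$.** Let $0\preceq R\preceq I$. Given a matrix $K$, put $K_1=(I-R)K$ and $K_2=RK$. Then $M_RK=QK_1+K_2$ and $\langle K_1,K_2\rangle\ge0$. Hence $\langle M_RK,K_1\rangle\ge|K_1|^2/P$, which gives

$$
|K_1|\le P|M_RK|,\qquad |K_2|\le(P^2+1)|M_RK|.
$$

Since $K=K_1+K_2$ and $M_R-M_{R'}=(I-Q)(R-R')$, we obtain

$$
\|M_R^{-1}\|\le2P^2,\qquad \|M_R\|\le2P,\qquad \|M_R-M_{R'}\|\le P\|R-R'\|. \tag{16}
$$

When $|b|\le P^4$, it follows that

$$
|H_R|\le2P^6,\qquad |H_R-H_{R'}|\le4P^9\|R-R'\|. \tag{17}
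$$

For fixed $R$, the matrix $H_R$ is Gaussian with covariance

$$
\frac{\sigma^2}N\,M_R^{-1}Q(M_R^{-1})^*\succeq\frac1{4P^6}I. \tag{18}
$$

**Covering.** Fix $k$. Take $\gamma$-nets, in operator norm, for the admissible matrices $U$ and $V$. Take a third $\gamma$-net for the $m\times k$ matrices $\Omega$ with orthonormal columns. By (F3) and (5), the number of triples is at most

$$
(3/\gamma)^{m(2k+n_y)}\le(3/\gamma)^{kn_x/2}.
$$

Assign each $R\in\mathcal R_k$ to a pair of net points $(U',V')$ such that $R-ZRZ^\top$ is within $5\gamma$ of $U'U'^\top-V'V'^\top$. Choose a representative $R'$ from each nonempty class. By (F2), every member of the class satisfies $\|R-R'\|\le10T\gamma$. None of these choices depends on the noise.

**Union Bound.** Suppose that $|b|\le P^4$ and that $H_R$ has $k$ singular values at most $2\gamma$, for some $R\in\mathcal R_k$. Then $\|\Omega^\top H_R\|\le2\gamma$ for some $\Omega$ with $k$ orthonormal columns. By (17), the representative $R'$ and a nearest net point $\Omega'$ satisfy

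$$
|\Omega'^\top H_{R'}|\le2\sqrt k\,\gamma+2P^6\gamma+40P^{10}\gamma\le50P^{10}\gamma.
$$

For fixed $(R',\Omega')$, the matrix $\Omega'^\top H_{R'}$ is a Gaussian vector of dimension $kn_x$ whose covariance obeys the lower bound in (18). By (F4), the displayed event has probability at most $(100P^{13}\gamma)^{kn_x}$. Summing over the nets and over $k$ gives at most

$$
\sum_{k\ge1}\big(100\sqrt3\,P^{13}\sqrt\gamma\big)^{kn_x}\le\sum_{k\ge1}(174P^{-2})^k\le1/P. \qquad ∎
$$

### B.4 Proof of Theorem 3.3

We work at the point $\theta'$ of Proposition 3.1. Put $e=G+RH$. Then $G=-RH+e$ and $L=(I-R)H+e$, so $b=M_RH+(Q-I)e$. By (16) and part (a),

$$
|H-H_R|\le2P^3\lambda^{3/2}\le\gamma. \tag{19}
$$

**The Effective Target Has Full Rank.** Let $k$ be the number of singular values of $H$ below $\gamma$. Let $\Pi$ be the projection onto the corresponding left singular vectors. Since $HH^\top\succeq\gamma^2(I-\Pi)$, part (c) gives

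$$
\|X^{1/2}(I-\Pi)\|\le2P\sqrt\lambda/\gamma=2P\gamma^2. \tag{20}
$$

Thus $\|X-\Pi X\Pi\|\le4P\gamma^2$.

Suppose that $k\ge1$. Write $\Pi X\Pi=UU^\top$ and $S=VV^\top$, where $U$ and $V$ have $k$ and $n_y$ columns. Since $4P\gamma^2+2\lambda\le\gamma$, part (b) shows that $R\in\mathcal R_k$. By (19), $H_R$ has at least $k$ singular values at most $2\gamma$. This contradicts Theorem 3.2, so $k=0$.

**Every Lag Is Remembered.** With $\Pi=0$, (20) gives $\|X\|\le4P^2\gamma^4$. Since $S\succeq0$, part (b) and (F2) imply

$$
R\preceq T(4P^2\gamma^4+2\lambda)I\preceq6P^3\gamma^4I. \tag{21}
$$

Therefore $\lambda I+\Gamma\succeq\gamma^2I/(6P^3)$, and so $\Gamma\succeq2\gamma^3I$. On $\mathcal D$, the map $Y\mapsto\Gamma$ has Lipschitz constant $O(T^2)$. At $\theta$ we thus have $\Gamma\succeq\gamma^3I=\sqrt\lambda\,I$.

**Bounding the Objective.** We bound each term of $J(\theta')$. By (21), $|G|\le7P^7\gamma^4$, and so

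$$
\mathcal E(L)-\mathcal E(\widehat L)\le\frac P2|G|^2\le\gamma^4.
$$

For the weight decay, use $\lambda F=\mathcal O^\top RH+\nabla_FJ-\mathcal O^\top e$ and $\lambda^{-1}R\Gamma R=R-R^2\preceq R$. These give

$$
\frac\lambda2|F|^2\le\|R\|\,|H|^2+\lambda^{-1}|\nabla_FJ-\mathcal O^\top e|^2\le7P^{11}\gamma^4.
$$

Also $\frac12n\lambda|Y|^2\le P^2\lambda$.

For the penalty, note that $L_j$ is homogeneous of degree $j+1$ in $Y$. Hence

$$
\langle\nabla_YJ,Y\rangle=\sum_j(j+1)\langle G_j,L_j\rangle+n\lambda|Y|^2
+2\beta\operatorname{tr}\big(YY^\top\psi'(YY^\top)\big).
$$

On $[0,1+\lambda]$ we have $\psi(s)\le\lambda s\psi'(s)$. The penalty is therefore at most

$$
\lambda\big(T|G||L|+|\nabla_YJ||Y|\big)\le2P^9\lambda.
$$

Adding these bounds and using (14) gives $J(\theta)-\mathcal E(\widehat L)\le P^{12}\gamma^4\le\gamma^3=\sqrt\lambda$. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

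Condition on labels for which the event of Theorem 3.2 holds. By Lemma C.1 below, with probability at least $1-1/P$ some iterate is a resting point, and $J$ subsequently increases by at most $2\lambda^2$. Theorem 3.3 then gives

$$
\frac1{2P}|L^{\ell_*}-\widehat L|^2\le J(\theta^{\ell_*})-\mathcal E(\widehat L)\le2\sqrt\lambda.
$$

Since $4P\sqrt\lambda\le\lambda^{2/5}$, Theorem 4.1 follows.

For the corollary, (11) fails with probability at most $\delta/4$. Condition on inputs for which it holds. Then

$$
\mathbb E|\widehat L-L^\star|^2=\frac{\sigma^2}N\operatorname{tr}Q^{-1}\le\frac{2mn_x}N.
$$

By Markov's inequality, $|\widehat L-L^\star|\le\varepsilon/2$ except with probability $\delta/4$.

Moreover, $|\bar y|^2=N\langle L^\star,QL^\star\rangle\le2NT$. We may therefore take $P$ to be the maximum of $n$, $N$, $1/\sigma$, $|F^0|$ and an absolute constant. With $\lambda=P^{-180}$, we have $3/P\le\delta/4$ and $\lambda^{1/5}\le\varepsilon/2$. Theorem 4.1 completes the proof. ∎

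### B.6 Proof of Theorem 4.3

**The Data.** The blocks of $b$ are $b_j=N^{-1}\sum_i\sum_{t\ge j}y_{i,t}x_{i,t-j}^\top$. Their expectations vanish except at $j=d$, where the expectation has norm $T-d$. In each entry, the summands are uncorrelated and have variance at most $2+\sigma^2\le3$. Hence $\mathbb E|b-\mathbb Eb|^2\le3T^2n_x/N$.

By Markov's inequality and (11), with probability at least $0.9$,

$$
|b-\mathbb Eb|\le8T\sqrt{n_x/N},\qquad \|Q\|\le2T.
$$

Both bounds also hold for $N=\infty$. Set $a=T\big(r^d+8\sqrt{n_x/N}\big)$. Then

$$
a\le2T,\qquad \omega\le\eta a,\qquad t_*^3a^2/n\le130\,c_r^3T^{-4}. \tag{22}
$$

**The Induction.** We claim that $\|Y^\ell\|\le r$ and $|F^\ell|\le2\eta\ell a$ whenever $\eta\ell\le t_*$. Assume this up to step $\ell$, and let $\eta(\ell+1)\le t_*$. The penalty is inactive up to step $\ell$.

By (12), $\|\mathcal O\|\le1$. Row $d$ of $\mathcal O$ has norm at most $r^d$, so $|\mathcal O^\top b|\le a$. The operator $F\mapsto\mathcal O^\top Q(\mathcal OF)+\lambda F$ is positive semidefinite with norm at most $3T\le1/\eta$. Therefore

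$$
|F^{\ell+1}|\le|F^\ell|+\eta a+\omega\le2\eta(\ell+1)a.
$$

The derivative of $L_j$ with respect to $Y$ has norm at most $(j+1)r^j|F|$. Thus, at every step up to $\ell$,

$$
|\nabla_Y\mathcal E|\le|F|\sum_j(j+1)r^j|G_j|
\le T^{3/2}|F|\,(2T|F|+a)\le10\,T^{5/2}t_*^2a^2.
$$

One step replaces $Y$ by $(1-\eta\lambda)Y-(\eta/n)\nabla_Y\mathcal E$, plus a perturbation of norm at most $\omega/\sqrt n$. Summing over the steps, and using (22) and $t_*\ge1$, gives

$$
\|Y^{\ell+1}\|\le r^2+\frac{10\,T^{5/2}t_*^3a^2}n+\frac{t_*a}{\sqrt n}
\le r^2+1300\,c_r^3+\sqrt{130\,c_r^3}.
$$

This is at most $r$ if $c_r$ is small enough, which proves the claim.

Finally, $|L_d^\ell|\le r^d|F^\ell|\le4Tt_*r^d\le4c_r\le1/2$. ∎

## Appendix C: Gradient Recursions with Small Perturbations

The proof below follows the coupling argument of [JGN+17]. We use the coordinates $\theta$, whose dimension $D$ is at most $3P^2$.

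**Lemma C.1.** *Suppose that $|y|\le P^3$ and $\|Y^0\|\le1$. For every realization of the perturbations,*

$$
J(\theta^{\ell'})\le J(\theta^\ell)+2\lambda^2\qquad\text{for }\ell\le\ell'\le\ell_*.
$$

*With probability at least $1-1/P$, one of these iterates is a resting point.*

*Proof.* **Descent.** Suppose that $\theta^\ell\in\mathcal S$, and put $s=\theta^{\ell+1}-\theta^\ell$. By Lemma B.1(b), $|s|\le2\lambda$ and the step stays in $\mathcal D$. Hence

$$
J(\theta^{\ell+1})-J(\theta^\ell)\le\langle\nabla J,s\rangle+\frac{|s|^2}{2\eta}
=\frac{|\zeta^\ell|^2-\eta^2|\nabla J|^2}{2\eta}
=\frac{2\langle\zeta^\ell,s\rangle-|s|^2}{2\eta}.
$$

The quantity $\Phi_\ell=J(\theta^\ell)-\ell\omega^2/\eta$ therefore satisfies

$$
\Phi_\ell-\Phi_{\ell+1}\ge\max\Big\{\frac\eta2|\nabla J(\theta^\ell)|^2,\ \frac{|s|^2}{4\eta}\Big\}. \tag{23}
$$

We have $\ell_*\omega^2/\eta\le2\lambda^2$. By induction and Lemma B.1(c), all iterates satisfy $J\le P^6+2$, and the first assertion follows. The total decrease of $\Phi$ is at most $P^6+2$.

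**Escape.** Let $\tau=\lceil\lambda^{-20}\rceil$ and $\kappa=1/(36\tau^3)$. Suppose that $\theta^\ell$ is not a resting point and that $\ell+\tau\le\ell_*$. We show that $\Phi_\ell-\Phi_{\ell+\tau}\ge\kappa$ with conditional probability at least $1/2$.

If $|\nabla J(\theta^\ell)|>\lambda^{11}$, this follows from (23). Otherwise the smallest eigenvalue of $\nabla^2J(\theta^\ell)$ is below $-\lambda^{11}$. Let $q$ be a corresponding unit eigenvector. The matrix $K=I-\eta\nabla^2J(\theta^\ell)$ is positive semidefinite, and $Kq=\mu q$ with $\mu=\|K\|\ge1+\lambda^{18}$.

Call a run of $\tau$ steps *slow* if it decreases $\Phi$ by less than $\kappa$. By (23) and the Cauchy–Schwarz inequality, a slow run stays within $\sqrt{4\eta\tau\kappa}\le1/(3\tau)$ of $\theta^\ell$.

Consider two slow runs whose first perturbations differ by $tq$ and whose later perturbations agree. Their difference $z_i$ after $i$ steps satisfies

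$$
z_1=tq,\qquad z_{i+1}=(K+K_i)z_i,\qquad \|K_i\|\le\frac{\eta\lambda^{-6}}{3\tau}\le\frac1{3\tau}.
$$

Expanding the product gives

$$
|z_\tau-K^{\tau-1}z_1|\le(e^{1/3}-1)\mu^{\tau-1}|t|\le\tfrac12\mu^{\tau-1}|t|.
$$

Thus $|z_\tau|\ge\frac12\mu^{\tau-1}|t|$. Both runs are slow, so $|z_\tau|\le1/2$. It follows that $|t|\le\mu^{1-\tau}\le\exp(-\lambda^{-2}/2)$.

Now fix the later perturbations. The set of first perturbations that give a slow run meets each line parallel to $q$ in a set of diameter at most $\exp(-\lambda^{-2}/2)$. The ratio of the volumes of the unit balls in dimensions $D-1$ and $D$ is at most $D$. The probability of a slow run is therefore at most

$$
\frac D\omega\exp(-\lambda^{-2}/2)\le3P^2\exp\big(\lambda^{-1}-\lambda^{-2}/2\big)\le\frac12.
$$

**Counting.** Divide the iteration into $\lfloor\ell_*/\tau\rfloor\ge\lambda^{-61}/3$ blocks of length $\tau$. Let $p$ be the probability that no block starts at a resting point. Each block decreases $\Phi$ by at least $p\kappa/2$ in expectation. Since $\kappa\ge\lambda^{60}/288$, comparison with the total decrease gives

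$$
p\le1728\,(P^6+2)\lambda\le1/P. \qquad ∎
$$
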